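# Bayesian Fixed-Confidence Best-Arm Identification with Abstention and Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian fixed-confidence best-arm identification when Bernoulli arms are accessed through quantum oracles. The prior-averaged probabilities of error and abstention may not exceed $\delta$ and $\alpha$. Along every path with $s:=\alpha+\delta\downarrow0$, we prove that the optimal expected number of queries is
$$\Big(\frac{\kappa_\nu}{\pi}+o(1)\Big)\Big[\log^2\frac1\delta-\log^2\frac s\delta\Big],$$
where $\kappa_\nu$ is the prior density at zero of the angle between the two best arms. Without abstention, the cost is therefore $\Theta(\log^2(1/\delta))$, against $\Theta(1/\delta)$ for classical sampling. If the quantum memory survives only $M$ queries, the optimal rate acquires the additional term $[1+\log(s/\delta)]/(Ms)$, uniformly in $M$. The exact constant comes from a one-sided comparison of two arms built on a logarithmic chirp, and from a matching converse based on the three-lines theorem.

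## 1 Introduction

In fixed-confidence best-arm identification (FC-BAI), a learner gathers evidence until it can reliably name the arm with the largest mean. Rewards often come from a program, such as a simulator or a game rollout. A quantum computer can run that program coherently, which lowers the cost of resolving a gap $\Gamma$ from order $\Gamma^{-2}$ to order $\Gamma^{-1}$ (Brassard et al., 2002; Wang et al., 2021).

In Bayesian FC-BAI, both cost and risk are averaged over a prior (Jang et al., 2024). Huang, Hou and Tan (2026b) add an abstention budget $\alpha$ to the error budget $\delta$. For Gaussian samples they prove the rate $[1+\log(s/\delta)]/s$, where $s=\alpha+\delta$, and they find exact constants when $\alpha/\delta\to\infty$.

Their argument does not extend to quantum queries. Its lower bounds rest on a relative-entropy inequality between two instances and on a Gaussian sufficient statistic. Two unitaries that differ by more than a phase, however, can be distinguished *without error* in finitely many queries (Acín, 2001). No two-instance comparison can therefore produce a factor $\log(1/\delta)$. Their algorithm, in turn, relies on an optimal allocation of independent samples. We ask: *what does a Bayesian guarantee cost in quantum queries, and what does abstention then save?*

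**Contributions.**

1. **The Exact Constant Along Every Path.** We determine the optimal cost up to a factor $1+o(1)$ whenever $\alpha+\delta\downarrow0$. The ratio $\alpha/\delta$ is unrestricted, and the prior may be dependent.
2. **An Optimal One-Sided Test.** For small $d$ and large $L$, confirming a lead $d$ with false-acceptance probability $e^{-L}$ takes $(2/\pi+o(1))L/d$ queries. Our algorithm, Screen-and-Duel (S&D), is built on this test.
3. **Matching Rates at Every Coherence Length.** We find the optimal rate when the memory is discarded at least once every $M$ queries. This interpolates between the classical and quantum rates, and shows that abstention mainly saves coherence.

### 1.1 Related Work

**Bayesian BAI.** We take the risk constraints, the screening and confirmation pattern, and the terminal coin from Huang, Hou and Tan (2026b). The flat subprior is due to Huang, Hou and Tan (2026a). Russo and Pacchiano (2026) determine the classical order without abstention for exponential families. It is $1/\delta$ when the prior density is positive at ties, and $\log^2(1/\delta)$ when the gap density vanishes linearly. None of these works allows quantum queries.

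**Quantum Bandits.** Wang et al. (2021) characterize frequentist quantum BAI up to polylogarithmic factors. Liu, Li and Lui (2026) combine the polynomial method of Beals et al. (2001) with truncation to prove expected-query lower bounds of order $\log(1/\delta)$. Our converse starts the same way, but it must be sharp and must use only a prior-averaged error bound. Ambainis and de Wolf (2001) observed that averaging can amplify a quadratic speedup. Their multiscale algorithm for MAJORITY already suggests a polylogarithmic upper bound here, though not its form or optimality.

**Phase and Amplitude Estimation.** Optimal two-sided confidence intervals use prolate windows (Imai and Hayashi, 2009). In our normalization they confirm a lead with about $L/d$ queries, a factor $\pi/2$ more than our test. Eremenko and Yuditskii (2007) use conformal maps to solve the related approximation problem in which both errors are equally small. Depth-limited amplitude estimation is known (Giurgica-Tiron et al., 2022; Erle and Koczor, 2026), and we claim no novelty for Lemma 2.

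## 2 Problem Formulation and Preliminaries

### 2.1 Oracle Model and Bayesian Risk Constraints

There are $K\ge2$ arms. Arm $i$ has mean $\sin^2\theta_i$, where $\theta\in\Theta:=(0,\pi/2)^K$. The known prior $P_\nu$ has a bounded, continuous, strictly positive density $\nu$ on $\Theta$. This covers independent Beta priors on the means with parameters at least $1/2$. The best arm $a^\star$ is almost surely unique.

Following Wang et al. (2021), arm $i$ is a unitary $O_i$ on a reward qubit and a finite workspace, with
$$O_i|\mathbf 0\rangle=\cos\theta_i\,|0\rangle|u_i\rangle+\sin\theta_i\,|1\rangle|v_i\rangle .$$
The unit vectors $u_i,v_i$ and the rest of $O_i$ are arbitrary. A *realization* is a measurable choice of these unitaries as a function of $\theta$.

A *query* applies some $O_i$, some $O_i^\dagger$, or the identity, and the choice may be in superposition. Between queries, a policy applies oracle-independent operations to a finite-dimensional memory, including measurements with finitely many outcomes. Using the outcomes and a random seed, it stops after $\tau$ queries and outputs $D\in[K]\cup\{?\}$, where $?$ is abstention.

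A policy has *coherence* $M\in\mathbb N\cup\{\infty\}$ if it never makes more than $M$ queries without discarding its quantum memory. The classical record is always kept. Classical policies have coherence $1$, and $M=\infty$ imposes no restriction.

A policy is *$(\delta,\alpha)$-feasible* if, under every realization, it stops almost surely and
$$\mathbb P_\nu(D\in[K],\,D\ne a^\star)\le\delta,\qquad \mathbb P_\nu(D=\,?)\le\alpha .$$
Let $\mathcal T_M^\star(\delta,\alpha)$ be the infimum, over feasible policies of coherence $M$, of the supremum of $\mathbb E_\nu[\tau]$ over realizations.

Throughout, $\delta>0$, $\alpha\ge0$ and $s:=\alpha+\delta\le1/2$. The two rates of interest are
$$\mathfrak Q:=\log^2\frac1\delta-\log^2\frac s\delta,\qquad \mathfrak R:=\frac{1+\log(s/\delta)}{s}.$$
Factoring the difference of squares gives
$$\log(1/s)\log(1/\delta)\le\mathfrak Q\le2\log(1/s)\log(1/\delta).\tag{2.1}$$
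Constants $C$ depend only on $(K,\nu)$ and may change between occurrences. A subscript marks an additional dependence.

### 2.2 Prior Mass near Ties

Order the angles as $\theta_{(1)}>\dots>\theta_{(K)}$ and put $\Gamma:=\theta_{(1)}-\theta_{(2)}$.

A *background* $\xi=(i,j,m,\vartheta)$ consists of an ordered pair $i\ne j$, a midpoint $m\in(0,\pi/2)$, and remaining angles $\vartheta\in(0,m)^{K-2}$. Let $\theta(\xi,x)$ have $\theta_i=m+x/2$, $\theta_j=m-x/2$, and other coordinates $\vartheta$. With $d\xi$ the product of counting and Lebesgue measure, the *near-tie density* is
$$\kappa_\nu:=\int\nu(\theta(\xi,0))\,d\xi\in(0,\infty).$$

Set $B:=\max\{1,K^2(\pi/2)^{K-1}\|\nu\|_\infty\}$. Call $\theta$ *$\varepsilon$-typical* if $\theta_{(1)}\in[4\varepsilon,\pi/2-3\varepsilon]$ and, when $K\ge3$, also $\theta_{(1)}-\theta_{(3)}>5\varepsilon$.

**Lemma 1 (Prior Geometry).** Let $\varepsilon\in(0,1)$.

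(i) The gap has a density $f_\Gamma\le B$, and $f_\Gamma(x)\to\kappa_\nu$ as $x\downarrow0$.

(ii) The measure $P_\nu(\Gamma\in dx,\ \theta\text{ is not }\varepsilon\text{-typical})$ has density at most $C\varepsilon$.

(iii) There are $r\in(0,1)$, $\kappa'\ge(1-\varepsilon)\kappa_\nu$ and a probability measure $\Lambda$ on backgrounds with the following properties. For $\xi$ in its support and $|x|\le2r$, the instance $\theta(\xi,x)$ lies in $\Theta$ and its top two arms are $i,j$. For every measurable $h\ge0$ and either sign,
$$\kappa'\int_0^{2r}\!\!\int h(\theta(\xi,\pm x))\,\Lambda(d\xi)\,dx\le\mathbb E_\nu[h].\tag{2.2}$$

The proof is in Appendix A.

## 3 Algorithm and Upper Bounds

### 3.1 Screen-and-Duel (S&D)

The algorithm has a parameter $\varepsilon\in(0,1/20]$ and uses two subroutines, constructed in Appendix B. Both work under every realization, and neither queries arms in superposition.

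**Lemma 2 (Estimation).** For $d\in(0,1]$ and $q\in(0,1/2]$, a procedure $\mathrm{Est}(d,q)$ of coherence $M$ estimates all $K$ angles to within $d$ with probability at least $1-q$. It makes at most $C\big(\frac1d+\frac1{Md^2}\big)\log\frac1q$ queries.

**Lemma 3 (Duel).** There is $A_\varepsilon\ge1/\varepsilon$ such that, for $0<d\le1/A_\varepsilon$ and $L\ge1$, a test $\mathrm{Duel}(b,b',d,L)$ has coherence at most $A_\varepsilon/d$ and makes at most
$$(1+8\varepsilon)\frac{2L}{\pi d}+\frac{A_\varepsilon}{d}$$
queries. Suppose $\theta_b,\theta_{b'}\in[\varepsilon,\pi/2-\varepsilon]$ and $|\theta_b-\theta_{b'}|\le1/4$. Then it accepts with probability at most $e^{-L}$ if $\theta_b\le\theta_{b'}$, and with probability at least $1-\varepsilon^2$ if $\theta_b-\theta_{b'}\ge d$.

**Calibration.** Define the thresholds and confidence levels by
$$d_j:=\frac{s}{64B}(1+\varepsilon)^j\quad(j\in\mathbb Z),\qquad L_j:=\log\frac{64Bd_j}{\delta}+2\log(j+2)\quad(j\ge0).$$
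Let $J$ be the largest index with $d_J\le1/4$, so that $d_J>1/5$.

**Algorithm 1 (Screen-and-Duel).** Each call starts from fresh memory.

1. **Pilot.** Run $\mathrm{Est}(\varepsilon,\delta/4)$. Let $\mathcal S$ contain the arms whose estimates are within $3\varepsilon$ of the largest. The pilot is *favorable* if $|\mathcal S|=2$ and both estimates lie in $[2\varepsilon,\pi/2-2\varepsilon]$.
2. For $j=J,J-1,\dots,0$:
   - **Screen.** Run $\mathrm{Est}(\varepsilon d_j/2,\varepsilon^2)$ and let $b$ be the empirical leader. If its lead is below $(1+\varepsilon)d_j$, go to the next stage.
   - **Confirm.** If the pilot is favorable, $\mathcal S=\{b,b'\}$ for some $b'$, and $A_\varepsilon/M\le d_j\le1/A_\varepsilon$, run $\mathrm{Duel}(b,b',d_j,L_j)$. Otherwise run the *plain test*, which calls $\mathrm{Est}(d_j/5,\varepsilon^2e^{-L_j})$ and accepts if $b$ leads by more than $d_j/2$.
   - If the test accepts, return $b$.
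3. **Terminal rule.** Return the last $b$ with probability $\delta/s$, and abstain otherwise.

A rejected confirmation does not end the run. False rejections may therefore have constant probability even when $\alpha=0$, which is what makes a one-sided test usable.

### 3.2 Feasibility and Upper Bound Analysis

**Theorem 1 (Guarantees for S&D).** For every $\varepsilon\in(0,1/20]$, S&D is $(\delta,\alpha)$-feasible, has coherence $M$, and has a bounded stopping time. For every $\rho>0$ there is a choice of $\varepsilon$ such that, for all $\delta,\alpha,M$ and all realizations,
$$\mathbb E_\nu[\tau]\le\Big(\frac{\kappa_\nu}{\pi}+\rho\Big)\mathfrak Q+C_\rho\Big(\log\frac1\delta+\frac{\mathfrak R}{M}\Big).$$

*Proof Sketch.* Stage $j$ is reached with probability $O(d_j)$, so a conditional error of about $\delta/d_j$ is affordable there. A typical instance with gap $x\gtrsim s$ ends with one duel, of cost about $\frac2{\pi x}\log\frac x\delta$. Averaging gives
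$$\kappa_\nu\int_s^1\frac2{\pi x}\log\frac x\delta\,dx=\frac{\kappa_\nu}\pi\,\mathfrak Q .$$
Appendices C and D contain the proof.

## 4 Lower Bounds

The next bounds hold even if the learner knows that each $O_i$ simply rotates the reward qubit by $\theta_i$.

**Theorem 2 (Impossibility).**

(i) **(Unlimited coherence)** For every $\rho>0$ and all $\delta,\alpha$,
$$\mathcal T_\infty^\star(\delta,\alpha)\ge\Big(\frac{\kappa_\nu}{\pi}-\rho\Big)\mathfrak Q-C_\rho\log\frac1\delta .$$

(ii) **(Limited coherence)** There are a universal $c>0$ and a threshold $s_0(K,\nu)>0$ such that, for $s\le s_0$ and every finite $M$,
$$\mathcal T_M^\star(\delta,\alpha)\ge c\,\kappa_\nu^2\,\mathfrak R/M .$$

*Proof Sketch.* The probability of recommending arm $i$ within $t$ queries is an entire function of the signed gap, of exponential type at most $t$. The error constraint makes a local average of it at most $e^{-L}$ at small negative gaps. The three-lines theorem then keeps it small at positive gaps up to nearly $2L/(\pi t)$. Limited coherence gives a stronger growth bound near the real axis, which yields (ii). See Appendix E.

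**Corollary 4 (Optimal Query Complexity).**

(i) **(Uniform bounds)** For all sufficiently small $s$ and every $M$,
$$C^{-1}\big(\mathfrak Q+\mathfrak R/M\big)\le\mathcal T_M^\star(\delta,\alpha)\le C\big(\mathfrak Q+\mathfrak R/M\big).$$

(ii) **(Exact constant)** Along every path with $s\downarrow0$ and $\mathfrak R/M=o(\mathfrak Q)$, in particular whenever $M\ge1/s$,
$$\mathcal T_M^\star(\delta,\alpha)/\mathfrak Q\longrightarrow\kappa_\nu/\pi .$$

(iii) **(Iterated limit)** Fix $\alpha$ and let $\delta\downarrow0$. The lower and upper limits of $\mathcal T^\star_\infty(\delta,\alpha)/\log(1/\delta)$ are both $(2\kappa_\nu/\pi+o(1))\log(1/\alpha)$ as $\alpha\downarrow0$.

Three consequences follow.

- **No abstention: an exponential separation.** The quantum cost is asymptotic to $(\kappa_\nu/\pi)\log^2(1/\delta)$, while the classical cost is $\Theta(1/\delta)$. For two independent uniform means, $\kappa_\nu=2\int_0^{\pi/2}\sin^2(2m)\,dm=\pi/2$, so the quantum cost is asymptotic to $\frac12\log^2(1/\delta)$.
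- **Power paths: a constant saving in queries.** For $\alpha=\delta^p$ with $0<p<1$, abstention multiplies the leading quantum cost by $p(2-p)$. Classically, it changes the power of $\delta$.
- **Abstention saves coherence.** The unrestricted rate is attained exactly when $M\gtrsim\mathfrak R/\mathfrak Q$. Without abstention this threshold is $1/[\delta\log^2(1/\delta)]$. For small fixed $\alpha$ it tends to $1/[2\alpha\log(1/\alpha)]$ as $\delta\downarrow0$.

Appendix F shows that imposing the same constraints at every instance makes the prior-averaged quantum cost infinite.

## 5 Conclusion

Quantum queries reduce the cost of Bayesian FC-BAI from polynomial to polylogarithmic in the budgets. We found the exact leading constant along every vanishing budget path, and the optimal rate at every coherence length. We have not determined the exact constant for fixed $\alpha$, where large gaps contribute at leading order, or when $\mathfrak R/M$ is not negligible.

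## Appendix A. Prior Distribution of the Gap

*Proof of Lemma 1.* Extend $\nu$ by zero outside $\Theta$. The coordinates $(\xi,x)$ have unit Jacobian. Partitioning by the best and second-best arms gives
$$f_\Gamma(x)=\int\nu(\theta(\xi,x))\,\mathbb 1\{\vartheta_k<m-x/2\text{ for all }k\}\,d\xi .$$
The backgrounds have volume at most $K^2(\pi/2)^{K-1}$, so $f_\Gamma\le B$. Dominated convergence gives the limit in (i).

For fixed $x$, an atypical instance has either $m$ in a set of length at most $7\varepsilon$, or some $\vartheta_k$ in an interval of length at most $5\varepsilon$. Restricting the integral accordingly proves (ii).

For (iii), choose a compact set $\mathcal C$ of backgrounds carrying at least a fraction $1-\varepsilon/2$ of the integral that defines $\kappa_\nu$. By compactness, continuity and positivity, some $r\in(0,1)$ has the following property. For $\xi\in\mathcal C$ and $|x|\le2r$, the instance lies in $\Theta$, has top arms $i,j$, and satisfies $\nu(\theta(\xi,x))\ge(1-\varepsilon/2)\nu(\theta(\xi,0))$. Define $\kappa'$ and $\Lambda$ by
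$$\kappa'\Lambda(d\xi)=(1-\varepsilon/2)\,\nu(\theta(\xi,0))\,\mathbb 1_{\mathcal C}(\xi)\,d\xi .$$
For each sign, $(\xi,x)\mapsto\theta(\xi,\pm x)$ is injective on $\mathcal C\times(0,2r)$. This gives (2.2). ∎

## Appendix B. Construction of the Subroutines

Let $\mathsf Z$ be the Pauli $Z$ operator on the reward qubit and let $S_0:=2|\mathbf 0\rangle\langle\mathbf 0|-I$. The Grover operator $W_i:=S_0O_i^\dagger\mathsf ZO_i$ costs two queries and satisfies $S_0W_iS_0=W_i^{-1}$.

The plane spanned by $O_i^\dagger|0\rangle|u_i\rangle$ and $O_i^\dagger|1\rangle|v_i\rangle$ contains $|\mathbf 0\rangle$. On this plane, $W_i$ is a product of two reflections whose axes meet at angle $\theta_i$. It is therefore a rotation by $2\theta_i$ (Brassard et al., 2002).

### B.1 Proof of Lemma 2

It suffices to treat one angle $\theta$ and then replace $q$ by $q/K$.

**Step 1: Amplified Coins.** For odd $m$, measuring the reward qubit of $OW^{(m-1)/2}|\mathbf 0\rangle$ costs $m$ queries and gives a coin of bias $\sin^2(m\theta)$. Relative entropy dominates the Rényi divergence of order $1/2$, so for $a,a'\in[0,\pi/2]$,
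$$\mathrm{kl}(\sin^2a',\sin^2a)\ge-2\log\cos(a'-a)\ge(a'-a)^2 .$$
Suppose we know a *quadrant* $[k\pi/2,(k+1)\pi/2]$ containing $m\theta$. By Chernoff's bound, $n$ flips then determine $m\theta$ to within $u$, except with probability $2e^{-nu^2}$.

**Step 2: Tracking the Quadrant.** We adapt a device of Grinko et al. (2021). Put $m^*:=\min\{M,1/d\}$ and start with $m=1$. While $5m\le m^*$, estimate $m\theta$ to within $\pi/60$ with failure probability $qm/m^*$. This gives an interval $I$ of length at most $\pi/30$ inside the current quadrant.

The interior points dividing that quadrant into thirds are at distance at least $\pi/30$ from those dividing it into fifths. The interior of $I$ thus misses one of these two families, so $3I$ or $5I$ lies in a single quadrant. Multiply $m$ by the corresponding factor.

The values of $m$ used in the loop grow by factors of at least $3$ and are at most $m^*/5$. Hence the loop fails with probability at most $q/2$. Its cost is at most $C\sum_m m\log\frac{2m^*}{qm}\le Cm^*\log\frac1q$.

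**Step 3: The Final Estimate.** Now $m^*/5<m\le m^*$. Taking $\lceil\log(4/q)/(md)^2\rceil$ flips gives accuracy $d$, except with probability $q/2$. The cost bound follows from $m^*\le\frac1d$ and $\frac1{m^*d^2}\le\frac1d+\frac1{Md^2}$. ∎

### B.2 A Band-Limited Law with a Very Light Left Tail

**Lemma 5 (Chirp).** For $\varepsilon\in(0,1/20]$ and all sufficiently large $\beta$, there is a random variable $Z$ with a density such that
$$\mathbb P(Z\le0)\le e^{-\beta}/4,\qquad\mathbb P(Z\ge1)\le\varepsilon^3/2,$$
and $\mathbb E[e^{\mathrm i\lambda Z}]=0$ whenever $|\lambda|>\Omega:=(1+4\varepsilon)\,2\beta/\pi$.

*Proof.* Let $k:=\lceil\varepsilon^{-3}\rceil$ and $\eta:=\beta/[2\pi(1-2\varepsilon)]$. Define
$$w(u):=c_k(1-u^2)^k\Big(\frac{1-u}{1+u}\Big)^{\mathrm i\eta},\qquad g(y):=\frac1{\sqrt{2\pi}}\int_{-1}^1w(u)e^{\mathrm iyu}\,du,$$
where $c_k$ normalizes $w$ in $L^2(-1,1)$ and does not depend on $\eta$. Up to a constant and a power of $y$, $g$ is the classical Coulomb wave function. Step 2 below is a version of Gamow's tunneling estimate.

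By Plancherel's theorem, $|g|^2$ is the density of a random variable $Y$. Its characteristic function is the autocorrelation of $w$, which vanishes outside $[-2,2]$. Put $Z:=Y/[2(1+\varepsilon)\eta]$. The last claim holds because $4(1+\varepsilon)\eta\le\Omega$.

**Step 1: The Right Tail.** Integration by parts shows that $yg(y)$ is the transform of
$$\mathrm iw'(u)=\frac{2\eta-2\mathrm iku}{1-u^2}\,w(u).$$
Plancherel's theorem and the Beta integral give
$$\mathbb E(Y-2\eta)^2=\int_{-1}^1\frac{4\eta^2u^4+4k^2u^2}{(1-u^2)^2}|w(u)|^2\,du=\frac{3\eta^2}{2k(2k-1)}+b_k,$$
where $b_k<\infty$ does not depend on $\eta$. By Chebyshev's inequality,
$$\mathbb P(Z\ge1)\le\frac{3}{8k^2\varepsilon^2}+\frac{b_k}{4\varepsilon^2\eta^2},$$
which is at most $\varepsilon^3/2$ for large $\beta$.

**Step 2: The Left Tail.** The map $u\mapsto\frac{1-u}{1+u}$ sends the lower half-plane to the upper half-plane. Consider the circular arc from $-1$ to $1$ on which its argument equals $(1-\varepsilon)\pi$. Both $w$ and $w'$ are holomorphic between this arc and $[-1,1]$, and continuous up to the boundary. We may therefore integrate along the arc.

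On the arc, $\big|(\frac{1-u}{1+u})^{\mathrm i\eta}\big|=e^{-(1-\varepsilon)\pi\eta}$, and $|e^{\mathrm iyu}|\le1$ for $y\le0$. The arc and $k$ depend only on $\varepsilon$, so
$$(1+|y|)\,|g(y)|\le C_\varepsilon(1+\eta)e^{-(1-\varepsilon)\pi\eta}\qquad(y\le0).$$
Squaring and integrating gives $\mathbb P(Z\le0)\le C_\varepsilon(1+\eta)^2e^{-2\varepsilon\pi\eta}e^{-\beta}$. This is at most $e^{-\beta}/4$ for large $\beta$. ∎

### B.3 Proof of Lemma 3

Fix $\beta\ge1/\varepsilon$, depending only on $\varepsilon$, such that Lemma 5 applies and $e^{-\beta}\le\varepsilon^3/2$. Put $\varphi:=4(\theta_b-\theta_{b'})\in[-1,1]$. We build a *block* with false-acceptance probability $e^{-\beta}$ and then repeat it.

**Step 1: A Phase Gate.** Prepare one register in $|\mathbf 0\rangle$ for each $i\in\{b,b'\}$. We act on it only by controlled-$W_i$ and by
$$G_i:=|0\rangle\langle0|\otimes W_i+|1\rangle\langle1|\otimes W_i^{-1}.$$
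Each gate costs two queries. For the first, control only $\mathsf Z$ and $S_0$. For the second, conjugate $W_i$ by controlled-$S_0$.

Both gates commute with the eigenprojections of $W_i$. In the analysis, we may thus assume that register $i$ holds an eigenvector with eigenvalue $e^{2\mathrm i\sigma_i\theta_i}$, for an unknown sign $\sigma_i$.

A Hadamard test preserves this eigenvector and returns a $\pm1$ variable of mean $\sigma_i\sin2\theta_i$. Since $\sin2\theta_i\ge\varepsilon$, majority votes using $C_\varepsilon$ queries find both signs, except with probability $e^{-\beta}/2$.

On its control qubit, $G_i$ acts as $\mathrm{diag}(e^{2\mathrm i\sigma_i\theta_i},e^{-2\mathrm i\sigma_i\theta_i})$, and conjugation by NOT inverts this. Given the signs, four queries therefore implement $\mathrm{diag}(e^{\mathrm i\varphi},1)$ up to a global phase.

**Step 2: An Acceptance Function.** Define
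$$p(\varphi):=\mathbb P\big(\varphi-4dZ\in[0,2]+2\pi\mathbb Z\big).$$
This function is continuous, $2\pi$-periodic and $[0,1]$-valued. Its $n$th Fourier coefficient is a multiple of $\mathbb E[e^{-4\mathrm indZ}]$, so it is a trigonometric polynomial of degree $N\le\Omega/(4d)$.

If $\varphi\in[-1,0]$ and $0<4dZ\le1$, then $\varphi-4dZ\in[-2,0)$. Hence, for $d$ below a threshold depending on $\varepsilon$,
$$p(\varphi)\le\mathbb P(Z\le0)+\mathbb P(4dZ>1)\le e^{-\beta}/2\qquad(-1\le\varphi\le0).$$
If $\varphi\in[4d,1]$, then $p(\varphi)\ge\mathbb P(0<Z<1)\ge1-\varepsilon^3/2-e^{-\beta}/4$.

**Step 3: Realizing the Function.** We recall the argument of generalized quantum signal processing (Motlagh and Wiebe, 2024). By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial of degree at most $N$ is the squared modulus of a polynomial of degree at most $N$ in $\zeta=e^{\mathrm i\varphi}$. Applied to $p$ and $1-p$, it gives $v(\zeta)=\sum_{n=0}^Nv_n\zeta^n\in\mathbb C^2$ of unit norm on the circle, whose first coordinate has squared modulus $p$.

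If $N\ge1$, the unit norm forces $\langle v_0,v_N\rangle=0$. Choose a unitary $V$ with $Vv_N\in\mathbb C|0\rangle$ and $Vv_0\in\mathbb C|1\rangle$. Then $Vv=\mathrm{diag}(\zeta,1)\,\tilde v$, where $\tilde v$ has unit norm on the circle and degree at most $N-1$. By induction, $N$ phase gates prepare $v(e^{\mathrm i\varphi})$. The block measures this qubit and accepts on outcome $0$.

Including sign errors, a block accepts with probability at most $e^{-\beta}$ if $\theta_b\le\theta_{b'}$. It rejects with probability at most $\varepsilon^3$ if $\theta_b-\theta_{b'}\ge d$. For small $d$, its cost is $4N+C_\varepsilon\le(1+5\varepsilon)\frac{2\beta}{\pi d}$.

**Step 4: Repetition.** Run $n:=\lceil L/((1-2\varepsilon)\beta)\rceil$ blocks, each from fresh memory, and accept if at most $\varepsilon n$ of them reject. Markov's inequality bounds the false-rejection probability by $\varepsilon^2$. Since $\varepsilon\beta\ge\log2$, the false-acceptance probability is at most
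$$2^ne^{-(1-\varepsilon)n\beta}\le e^{-(1-2\varepsilon)n\beta}\le e^{-L}.$$
Finally, $\frac{1+5\varepsilon}{1-2\varepsilon}\le1+8\varepsilon$. The cost and coherence bounds follow for a large enough $A_\varepsilon$. ∎

## Appendix C. Proof of Feasibility

The coherence and boundedness claims of Theorem 1 are immediate from Lemmas 2 and 3.

Call a run of $\mathrm{Est}(d,q)$ *accurate* if all its errors are at most $d$. Let $\mathcal E$ be the event that the pilot is accurate. Let $R_j$ be the event that stage $j$ is reached, with $R_{-1}$ denoting entry into the terminal rule.

**Step 1: The Confirmation Tests.** On $\mathcal E$, we have $a^\star\in\mathcal S$, and angles in $\mathcal S$ differ by at most $5\varepsilon\le1/4$. A favorable pilot also places them in $[\varepsilon,\pi/2-\varepsilon]$. Thus Lemma 3 applies to every duel, and a wrong candidate always duels against $a^\star$.

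An accurate plain test gives a wrong candidate a lead of at most $2d_j/5$. If $\Gamma\ge d_j$, it gives $a^\star$ a lead of at least $3d_j/5$.

Consequently, given $\theta$ and any history in $\mathcal E$, either test accepts a wrong candidate with probability at most $e^{-L_j}$. If $\Gamma\ge d_j$, it rejects $a^\star$ with probability at most $\varepsilon^2$.

**Step 2: Reaching a Stage.** If an accurate screen passes at stage $j$, then $b=a^\star$ and $\Gamma\ge d_j$. An accurate screen does pass if $\Gamma\ge d_{j+2}$, since $d_{j+2}\ge(1+2\varepsilon)d_j$.

Call a stage *faulty* if its screen is inaccurate, or if a confirmation rejects after an accurate screen. Given $\theta$ and any history in $\mathcal E$, a reached stage is faulty with probability at most $2\varepsilon^2$. Moreover,
$$\text{a non-faulty stage } j\text{ with }d_{j+2}\le\Gamma\text{ ends the run.}\tag{C.1}$$

Let $j^*$ be the largest integer $k\le J$ with $d_{k+2}\le\Gamma$. Either $d_{j^*+3}>\Gamma$ or $d_{j^*}=d_J>1/5$, so in both cases $d_{j^*}\ge\Gamma/8$. For $-1\le j<j^*$, the event $R_j$ requires $j^*-j$ consecutive faulty stages. Since $2\varepsilon^2\le(1+\varepsilon)^{-2}$,
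$$\mathbb P_\theta(\mathcal E\cap R_j)\le\min\{1,(8d_j/\Gamma)^2\}\qquad(-1\le j\le J).$$
Integrating against $f_\Gamma\le B$ yields
$$\mathbb P_\nu(\mathcal E\cap R_j)\le16Bd_j .\tag{C.2}$$

**Step 3: The Budgets.** On $\mathcal E$, wrong confirmed recommendations have total probability at most
$$\sum_{j=0}^J16Bd_je^{-L_j}=\frac\delta4\sum_{j=0}^J(j+2)^{-2}\le\frac\delta4 .$$
Also, $\mathbb P_\nu(\mathcal E^c)\le\delta/4$ and $\mathbb P_\nu(\mathcal E\cap R_{-1})\le s/4$. The error probability is therefore at most $\frac\delta4+\frac\delta4+\frac\delta s\cdot\frac s4\le\delta$. The abstention probability is at most $\frac\alpha s\cdot\frac{s+\delta}4\le\alpha$. ∎

## Appendix D. Expected Query Cost

Call a quantity *minor* if it is at most $C_\varepsilon(\log(1/\delta)+\mathfrak R/M)$.

**Step 1: Sums over the Stages.** We have $2\log(j+2)\le\varepsilon j\log(1+\varepsilon)+C_\varepsilon$. Hence $L_j\le\ell(d_j)$ for the increasing function
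$$\ell(x):=(1+\varepsilon)\log(64Bx/\delta)+C_\varepsilon .$$
Since $64Bd_0=s$, direct integration gives
$$\log(1+\varepsilon)\sum_{j=0}^JL_j\le\mathcal I:=\int_{d_0}^1\frac{\ell(x)}x\,dx\le\frac{1+\varepsilon}2\,\mathfrak Q+C_\varepsilon\log\frac1\delta .\tag{D.1}$$
The geometric spacing also gives
$$J+1\le C_\varepsilon\log\frac1\delta,\qquad\sum_{j=0}^J\frac{L_j}{d_j}\le C_\varepsilon\mathfrak R .\tag{D.2}$$

**Step 2: Overheads.** By Lemmas 2 and 3, stage $j$ costs at most an *overhead* $C_\varepsilon\big(\frac1{d_j}+\frac{L_j}{Md_j^2}\big)$ plus a *principal cost*. The principal cost is $(1+8\varepsilon)\frac{2L_j}{\pi d_j}$ for a duel, $CL_j/d_j$ for a plain test, and zero without a confirmation. If $d_j<A_\varepsilon/M$, then $L_j/d_j\le A_\varepsilon L_j/(Md_j^2)$, and we count the whole cost as overhead.

By (C.2), $\mathbb P_\nu(R_j)\le16Bd_j+\delta/4\le32Bd_j$ for $j\ge0$. By (D.2), the expected total overhead is then minor. The cost of the pilot is also minor. So is the expected principal cost on $\mathcal E^c$, which is at most $C_\varepsilon\delta\,\mathfrak R\le C_\varepsilon$.

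**Step 3: Stages Affected by a Fault.** Consider the event that $\mathcal E\cap R_j$ occurs and stage $j$ or $j+1$ is faulty. By (C.2), its probability is at most $2\varepsilon^2\cdot16B(d_j+d_{j+1})$. By (D.1), the principal costs on these events contribute at most
$$C\varepsilon^2\sum_jL_j\le C\varepsilon\,\mathcal I .$$

**Step 4: The Decisive Confirmation.** Any other confirmation on $\mathcal E$ occurs at a non-faulty stage $j$ and ends the run, so there is at most one. It satisfies $d_0\le d_j\le\Gamma$, and hence $L_j\le\ell(\Gamma)$. If $j<J$, stage $j+1$ was non-faulty, so (C.1) gives $\Gamma<(1+\varepsilon)^3d_j$. If $j=J$, then $\Gamma\ge d_J>1/5$. In both cases $d_j\ge\Gamma/8$.

We now distinguish three kinds of instances.

- If $\Gamma>1/A_\varepsilon$, the principal cost is at most $C_\varepsilon\log(1/\delta)$, which is minor.
- If $\Gamma\le1/A_\varepsilon$ and $\theta$ is not $\varepsilon$-typical, it is at most $C\ell(\Gamma)/\Gamma$. By Lemma 1(ii), the contribution is at most $C\varepsilon\,\mathcal I$.
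- If $\Gamma\le1/A_\varepsilon\le\varepsilon$ and $\theta$ is $\varepsilon$-typical, the accurate pilot is favorable and $\mathcal S$ consists of the top two arms. A nonzero principal cost then comes from a duel, and is at most $(1+8\varepsilon)(1+\varepsilon)^3\frac{2\ell(\Gamma)}{\pi\Gamma}$.

With $\kappa_\varepsilon:=\sup_{0<x\le\varepsilon}f_\Gamma(x)\le B$, the steps combine to give
$$\mathbb E_\nu[\tau]\le\Big(\frac{2\kappa_\varepsilon}\pi+C\varepsilon\Big)\mathcal I+C_\varepsilon\Big(\log\frac1\delta+\frac{\mathfrak R}M\Big).$$
By Lemma 1(i), $\kappa_\varepsilon\to\kappa_\nu$ as $\varepsilon\downarrow0$. Substituting (D.1) and taking $\varepsilon$ small completes the proof of Theorem 1. ∎

## Appendix E. Proofs of the Lower Bounds

We use the realization $O_i=e^{-\mathrm i\theta_i\mathsf Y}\otimes I$, where $\mathsf Y$ is the Pauli $Y$ operator. It is defined for all real angles.

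### E.1 Stopped Decision Probabilities Are Entire

Let $\mathcal B(t,M)$ be the class of entire functions $g$ that satisfy $0\le g\le1$ and $|g'|\le t$ on $\mathbb R$, together with
$$|g(x+\mathrm iy)|\le e^{t|y|},\qquad |g(x+\mathrm iy)|\le e^{4tMy^2}.$$
The last condition is dropped when $M=\infty$. The class is closed under real translations and under averaging.

**Lemma 6 (Growth off the Real Axis).** For every policy of coherence $M$, background $\xi=(i,j,m,\vartheta)$ and real $t>0$, the function $x\mapsto\mathbb P_{\theta(\xi,x)}(\tau\le t,\,D=i)$ extends to an element of $\mathcal B(t,M)$.

*Proof.* By averaging, we may fix the seed.

**Step 1: One Circuit.** The query operator has the form $U(x)=U(0)e^{\mathrm ixG}$, with $G$ Hermitian and $\|G\|\le1/2$. Take any procedure that starts from fresh memory and makes at most $n$ queries. Dilate its operations to unitaries, defer its measurements, and pad it with identity queries. Its final state is then
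$$\psi(x)=V_nU(x)\cdots V_1U(x)V_0|0\rangle .$$
A record $o$ has probability $p_o(x)=\langle\psi(x),\Pi_o\psi(x)\rangle$, for orthogonal projectors $\Pi_o$ that sum to the identity.

Leibniz's rule gives $\|\psi^{(k)}(x)\|\le(n/2)^k$ for real $x$. In particular, the probability of any event has derivative at most $n$ in absolute value.

The formula $p_o(z):=\langle\psi(\bar z),\Pi_o\psi(z)\rangle$ defines an entire extension. Split the Taylor series at $x$ into even and odd parts, so that $\psi(x\pm\mathrm iy)=\psi_{\rm e}\pm\psi_{\rm o}$. Then $\|\psi_{\rm e}\|\le\cosh(ny/2)$ and $\|\psi_{\rm o}\|\le\sinh(n|y|/2)$. For $z=x+\mathrm iy$, it follows that
$$\sum_o|p_o(z)|\le\frac{\|\psi(z)\|^2+\|\psi(\bar z)\|^2}2=\|\psi_{\rm e}\|^2+\|\psi_{\rm o}\|^2\le\cosh(ny).\tag{E.1}$$
Apply this to the policy truncated after $\lfloor t\rfloor$ queries. Since $\cosh u\le\min\{e^{|u|},e^{u^2/2}\}$, this proves every claim except the last growth bound when $t\ge M$.

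**Step 2: Many Short Circuits.** Suppose $t\ge M$. Cut the truncated run at the first discard that occurs at least $M$ queries after the previous cut, and continue in this way. There are at most $t/M+1\le2t/M$ segments. Each starts from fresh memory and makes at most $2M$ queries.

The probability of a full record is the product of the conditional probabilities of its segments. Apply (E.1) to the segments from last to first. The extension is then bounded by $\cosh(2My)^{2t/M}\le e^{4tMy^2}$. ∎

### E.2 Smallness Propagates Across a Tie

**Lemma 7 (Propagation).** Let $L,r>0$, and let $g\in\mathcal B(t,M)$ satisfy $g\le e^{-L}$ on $[-r,0]$.

(i) For each $\varepsilon\in(0,1/2)$ there is $\gamma=\gamma(\varepsilon)\in(0,1)$ such that $g(x)\le e^{-\gamma L}$ whenever $0<x\le\gamma r$ and $t\le(1-\varepsilon)^3\frac{2L}{\pi x}$.

(ii) There is a universal $\omega\in(0,1)$ such that, for finite $M$, $g(r)\le\exp(-\omega L+16tMr^2)$.

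*Proof.* For (i), put $X:=x/(1-\varepsilon)$. On the strip of points $w=u+\mathrm iv$ with $0\le u\le\pi$, define
$$z(w):=X\cos^2\frac w2,\qquad\Phi(w):=g(z(w))\exp\Big(-\frac{tX}2\sin w+\frac{\varepsilon Lw^2}{\pi^2}\Big).$$
We have $|\operatorname{Im}z(w)|=\frac X2\sin u\,|\sinh v|\le\frac X2\operatorname{Re}\sin w$. Therefore
$$|\Phi(w)|\le\exp\big(\varepsilon L(u^2-v^2)/\pi^2\big).\tag{E.2}$$
Thus $\Phi$ is bounded on the strip, and $|\Phi|\le1$ on the line $u=0$.

On the line $u=\pi$, we have $\operatorname{Re}\sin w=0$ and $z(w)=-X\sinh^2(v/2)$. If $|v|\le\pi/\sqrt\varepsilon$, this point lies in $[-r,0]$ once $\gamma$ is small enough, so $|\Phi|\le e^{-(1-\varepsilon)L}$. For larger $|v|$, (E.2) gives the same bound.

Choose $a\in(0,\pi)$ with $\cos^2(a/2)=1-\varepsilon$, so that $z(a)=x$. Hadamard's three-lines theorem gives $|\Phi(a)|\le e^{-(1-\varepsilon)La/\pi}$. Using $\sin a\le a$ and $tX/2\le(1-\varepsilon)^2L/\pi$, we obtain
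$$g(x)\le\exp\Big(\frac{tXa}2-\frac{(1-\varepsilon)La}\pi\Big)\le\exp\Big(-\frac{\varepsilon(1-\varepsilon)a}{\pi}L\Big).$$
Decreasing $\gamma$ if necessary proves (i).

For (ii), let $\omega$ be the harmonic measure of the slit $[-1,0]$, seen from the point $1$, in the domain $\{|z|<2\}\setminus[-1,0]$. The subharmonic function $\log|g(rz)|$ is at most $-L$ on the slit and at most $16tMr^2$ on the circle. The maximum principle gives the claim. ∎

Lemmas 6 and 7(i) also show that the coefficient $2/\pi$ in Lemma 3 cannot be reduced.

### E.3 Proof of Theorem 2

**Step 1: Reduce to the Signed Gap.** Fix a feasible policy and $\varepsilon\in(0,1/2)$. Take $r,\kappa',\Lambda$ from Lemma 1(iii). With $i(\xi)$ the first arm of $\xi$, define
$$F_t(x):=\int\mathbb P_{\theta(\xi,x)}(\tau\le t,\,D=i(\xi))\,\Lambda(d\xi).$$
By Lemma 6, $F_t\in\mathcal B(t,M)$. Let $e(x)$ and $\bar\tau(x)$ be the $\Lambda$-averages of $\mathbb P_{\theta(\xi,x)}(D\ne i(\xi))$ and $\mathbb E_{\theta(\xi,x)}[\tau]$.

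For $0<|x|\le2r$, arm $i(\xi)$ is best exactly when $x>0$. Hence (2.2) gives
$$\kappa'\!\int_{-2r}^0F_t\le\delta,\qquad\kappa'\!\int_0^{2r}e\le s,\qquad\kappa'\!\int_0^{2r}\bar\tau\le\mathbb E_\nu[\tau].\tag{E.3}$$
Markov's inequality gives, for every $t>0$,
$$\bar\tau(x)\ge t\,[1-e(x)-F_t(x)].\tag{E.4}$$

**Step 2: Exclude Early Recommendations at Each Scale.** Take $\gamma$ from Lemma 7(i), and let $H\ge1$ be a large constant depending on $\varepsilon$ and $\kappa'$. If $Hs\ge\gamma r$, then (2.1) gives $\mathfrak Q\le C_\varepsilon\log(1/\delta)$, and part (i) is trivial. Otherwise, for $x\in[Hs,\gamma r]$, put
$$\lambda:=\log\frac x\delta\ge\log H,\qquad L:=(1-\varepsilon)\lambda,\qquad t=t(x):=(1-\varepsilon)^4\frac{2\lambda}{\pi x}.$$
For large $H$ we have $t\ge1/x$, so $h:=\varepsilon/t\le r$.

The local average $g(y):=h^{-1}\int_0^hF_t(y-u)\,du$ lies in $\mathcal B(t,M)$. It satisfies $|g-F_t|\le th=\varepsilon$ on $\mathbb R$. By (E.3), for large $H$ we have on $[-r,0]$
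$$g\le\frac{\delta}{\kappa'h}\le\frac{\lambda e^{-\lambda}}{\kappa'\varepsilon}\le e^{-L}.$$
Lemma 7(i) now gives $g(x)\le e^{-\gamma L}\le\varepsilon$, again for large $H$. Thus $F_{t(x)}(x)\le2\varepsilon$.

**Step 3: Integrate over the Scales.** By (E.3) and (E.4),
$$\mathbb E_\nu[\tau]\ge\kappa'(1-2\varepsilon)\int_{Hs}^{\gamma r}t(x)\,dx-s\max_{[Hs,\gamma r]}t .$$
The subtracted term is at most $\log(1/\delta)$. Moreover,
$$\int_{Hs}^{\gamma r}\frac{2\log(x/\delta)}x\,dx=\log^2\frac{\gamma r}\delta-\log^2\frac{Hs}\delta\ge\mathfrak Q-C_\varepsilon\log\frac1\delta .$$
Therefore
$$\mathbb E_\nu[\tau]\ge(1-2\varepsilon)(1-\varepsilon)^5\,\frac{\kappa_\nu}\pi\,\mathfrak Q-C_\varepsilon\log\frac1\delta .$$
Taking $\varepsilon$ small proves (i).

**Step 4: Limited Coherence.** Use Step 1 with $\varepsilon=1/4$, and now set
$$H:=16^{1/\omega},\qquad X:=\frac{Hs}{\kappa'},\qquad L:=\log\frac{Hs}\delta,\qquad t:=\frac{\omega L}{32MX^2}.$$
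Assume $s\le s_0:=\kappa'r/H$, so that $X\le r$.

By (E.3), the average $g(y):=X^{-1}\int_0^XF_t(y-u)\,du$ is at most $\delta/(\kappa'X)=e^{-L}$ on $[-X,0]$. Lemma 7(ii), with $X$ in place of $r$, gives
$$\frac1X\int_0^XF_t=g(X)\le e^{-\omega L/2}\le\frac14 .$$
Integrate (E.4) over $(0,X)$ and use $s\le\kappa'X/16$. This yields
$$\mathbb E_\nu[\tau]\ge t\Big(\frac34\kappa'X-s\Big)\ge\frac{t\kappa'X}2=\frac{\omega\,\kappa'^2L}{64HMs}.$$
Since $L\ge1+\log(s/\delta)$ and $\kappa'\ge\frac34\kappa_\nu$, part (ii) follows. ∎

### E.4 Proof of Corollary 4

Clearly $\mathcal T_M^\star\ge\mathcal T_\infty^\star$. By (2.1), $\log(1/\delta)\le\mathfrak Q/\log(1/s)$, which is $o(\mathfrak Q)$ uniformly as $s\downarrow0$.

For (i), apply Theorems 1 and 2 with $\rho=\kappa_\nu/(2\pi)$ and average the two lower bounds.

For (ii), divide the bounds of Theorems 1 and 2(i) by $\mathfrak Q$, pass to the limit along the path, and then let $\rho\downarrow0$. If $M\ge1/s$, then $\mathfrak R/M\le1+\log(1/\delta)=o(\mathfrak Q)$.

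For (iii), note that $\mathfrak Q/\log(1/\delta)\to2\log(1/\alpha)$ for fixed $\alpha\in(0,1/2)$. Both limits therefore lie within $2\rho\log(1/\alpha)+C_\rho$ of $(2\kappa_\nu/\pi)\log(1/\alpha)$, for every $\rho>0$. ∎

## Appendix F. Frequentist Comparison

**Proposition 8.** Suppose $\Delta:=1-\alpha-2\delta>0$. Consider a policy that, at every instance with a unique best arm, stops almost surely, errs with probability at most $\delta$, and abstains with probability at most $\alpha$. Then $\mathbb E_\nu[\tau]=\infty$ under the realization of Appendix E.

*Proof.* Use the notation of Appendix E.3. We have $e\le s$ on $(0,2r)$, and $F_t(0)\le\delta$ by continuity from the left. Since $|F_t'|\le t$, inequality (E.4) gives $\bar\tau(x)\ge t(\Delta-tx)$. Choosing $t=\Delta/(2x)$ yields $\bar\tau(x)\ge\Delta^2/(4x)$. This is not integrable at zero, so (2.2) gives $\mathbb E_\nu[\tau]=\infty$. ∎
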